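# How many cohorts are needed to learn an optimal dynamic treatment regime with nonignorable missing covariates?

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing estimators of optimal dynamic treatment regimes with nonignorable missing covariates rely on a missingness model, together with an instrument or a sensitivity parameter. We study what can be learned without these. We assume $T$ stages, a bounded outcome, positivity and future-independent missingness. Covariates are available when treatment is given but may be absent from the record, and the treatment protocol may be revised between cohorts drawn from one population.

For fixed $T$ and correctly specified linear Q-functions of dimension $D$, we show that $T$ cohorts of $n$ patients give expected regret $O\{(D\log n/n)^{1/2}\}$, whatever the missingness mechanism. With $T-1$ cohorts, every design and estimator has worst-case regret at least of order $(\log n)^{-(3T-2)/2}$, already with two treatments and $O(\log n)$ binary covariates per stage.

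For general Q-functions, suppose that each follow-up record is missing with conditional probability at most $q$. Replacing missing pseudo-outcomes by the observed outcome gives, after $k$ cohorts, regret at most $\Pr\{\mathrm{Bin}(T-1,q)\ge k\}$ plus regression error. This binomial tail is the large-sample minimax regret up to an explicit factor free of $T$ and $q$. The factor tends to one as the number of treatments grows and the lower bound on the recording probabilities tends to zero.

## 1 Introduction

A dynamic treatment regime (DTR) chooses each of a patient's successive treatments from the history accumulated so far (Murphy, 2003). Medical records are an attractive source for estimating optimal DTRs. However, whether a covariate is charted often depends on its value, so that missingness is nonignorable.

With one stage, complete case regression remains valid if missingness is conditionally independent of the outcome (Yang, Wang and Ding, 2019). Sun, Fu and Su (2023) extended this condition to several stages under the name future-independent missingness. They showed that complete case Q-learning can nevertheless fail, because backward induction turns missing covariates into nonignorably missing pseudo-outcomes. Their remedy is weighting under an exponential tilting model, with a nonresponse instrument or a sensitivity parameter. Sun, Fu and Su (2025) relaxed the Q-function models but kept a missingness model and an instrument. Related work on mean functionals and policy evaluation uses shadow variables with bridge or completeness conditions (Li, Miao and Tchetgen Tchetgen, 2023; Díaz, 2026; Wei, Qu and Miao, 2026).

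These results leave open whether the optimal DTR can be learned when the form of the mechanism is unknown, and how much is lost if it cannot. We show that the answer depends on the number of cohorts, where the protocol for each cohort may use the records of the earlier ones. Under the assumptions of Section 2.1, we obtain two sets of results.

First, with correctly specified linear Q-functions and fixed $T$, exactly $T$ cohorts are needed for a sample size polynomial in the dimension and the inverse accuracy. With $T$ cohorts, ordinary least squares suffices (Theorem 1). With one cohort fewer, the worst-case sample size is exponential in the dimension for every design and estimator (Theorem 2). In particular, one sequentially randomized trial does not suffice for two stages.

Second, we quantify what $k<T$ cohorts achieve for general Q-functions. A modified Q-learning algorithm with fully observed responses has regret bounded by a binomial tail, apart from regression error (Theorem 3). No method improves on this tail by more than an explicit factor (Theorem 4). The case $k=1$ covers the observational setting of Sun, Fu and Su (2023). There the algorithm is also at least as good as usual care, again apart from regression error.

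The design in Theorem 1 is a regression version of policy search by dynamic programming (Bagnell et al., 2003). What we add is that it is unaffected by nonignorable missingness and that none of its rounds can be saved. Lower bounds on the number of deployments in reinforcement learning were given by Huang et al. (2022) and Johnson, Pike-Burke and Rebeschini (2023). Those bounds arise because the data fail to cover the relevant states or feature directions. Here one randomized cohort covers every history, and the obstacle is missingness alone. Our lower bounds borrow from the statistical query literature (Blum et al., 1994) and are related in spirit to separations between interactive and noninteractive private learning (Kasiviswanathan et al., 2011; Dagan and Feldman, 2020).

## 2 Method

### 2.1 Setting and notation

There are $T\ge2$ stages. At stage $t$, a covariate vector $X_t$, a recording indicator $R_t$ and a treatment $A_t$ arise in this order. Treatments lie in a set $\mathcal A$ of size $m\ge2$. The histories are $H_1=X_1$ and $H_{t+1}=(H_t,A_t,X_{t+1})$, and intermediate outcomes may be included among the covariates. The final outcome is $Y\in[0,1]$, with larger values preferred.

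A patient's *record* contains $Y$, all $A_t$ and $R_t$, and those $X_t$ for which $R_t=1$. Our estimators ignore any part of $X_t$ that survives when $R_t=0$. Write $\bar R_t=(R_1,\dots,R_t)$ and $I_t=R_1\cdots R_t$.

A *protocol* $g$ specifies treatment probabilities $g_t(a\mid h_t,\bar r_t)$. A *regime* $d$ is a protocol of the form $A_t=d_t(H_t)$. *Usual care* is a possibly unknown protocol of the form $b_t(a\mid h_t,r_t)$.

Protocols and regimes may use covariates that are not recorded. This describes a vital sign that is displayed at the bedside but not charted, or a sensor value that a device uses but does not upload. The target regime of Sun, Fu and Su (2023) likewise uses the full history.

*Assumption 1 (Common causal model).* Under every protocol, $X_1$ has the same law. Given the entire past, $X_{t+1}$ follows a fixed kernel depending only on $(H_t,A_t)$, and $Y$ follows a fixed kernel depending only on $(H_T,A_T)$.

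*Assumption 2 (Future-independent missingness).* Given $X_t$ and the entire past, $R_t=1$ with probability $\pi_t(H_t)$, for an unknown function $\pi_t$.

*Assumption 3 (Positivity).* For constants $p,\epsilon>0$, we have $\pi_t\ge p$ and $b_t(a\mid h_t,1)\ge\epsilon$.

For one cohort under usual care, Assumptions 1 and 2 give the factorization implied by consistency, sequential ignorability and future-independent missingness. We call the kernels and the functions $\pi_t$ together a *population*.

A *$k$-cohort study* enrolls $k$ successive cohorts of $n$ patients. Before each cohort, the investigator assigns a protocol to each of its patients, using the earlier records and external randomization in any way. Patients are independent given their protocols. The study ends with a regime $\hat d$. An observational database and a sequentially randomized trial are both one-cohort studies.

### 2.2 Q-learning with complete data

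Write $Pf(h_t,a_t)=E\{f(H_{t+1})\mid h_t,a_t\}$. The optimal Q-functions are defined by
$$
Q_T=E(Y\mid H_T,A_T),\qquad V_t=\max_aQ_t(\cdot,a),\qquad Q_t=PV_{t+1}.
$$
An optimal regime $d^{\rm opt}$ maximizes $Q_t$ at each stage. Q-learning regresses an estimate of the pseudo-outcome $V_{t+1}(H_{t+1})$ on $(H_t,A_t)$.

Let $V(g)$ be the mean outcome under $g$, and let $\mathrm{Reg}(d)=V(d^{\rm opt})-V(d)$. Let $Q_t^d(h,a)$ be the mean outcome given $(H_t,A_t)=(h,a)$ when $d$ is followed after stage $t$, and put $V_t^d(h)=Q_t^d\{h,d_t(h)\}$.

### 2.3 Why does backward induction need new data?

Consider two possibilities for the patients whose last covariates are unrecorded. In the first, each patient responds to exactly one of two treatments, half of them to each. In the second, half respond to both treatments and half to neither. Random treatment gives a response rate of $1/2$ in both cases, whereas the mean pseudo-outcomes are $1$ and $1/2$.

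The two cases can be told apart once the last rule has been learned and applied to new patients. The same ambiguity can then recur one stage earlier. Our lower bounds show that no design avoids this recursion.

### 2.4 Q-learning with $T$ cohorts: a complete case approach

*Assumption 4 (Linear Q-functions).* For each $t$, $Q_t(h,a)=\phi_t(h,a)^{\rm T}\theta_t$, where $\phi_t$ is known and has dimension at most $D$.

**Procedure A.** For $t=T,\dots,1$:

1. Give cohort $T-t+1$ usual care through stage $t$, and the rules $\hat d_{t+1},\dots,\hat d_T$ afterwards.
2. Among its patients with $I_t=1$, regress $Y$ on $\phi_t(H_t,A_t)$ by least squares to obtain $\hat\theta_t$.
3. Let $\hat d_t(h)$ maximize $\phi_t(h,a)^{\rm T}\hat\theta_t$ over $a$.

### 2.5 Q-learning with fewer cohorts: a fallback approach

*Assumption 5 (Missingness rate).* For $t<T$ and all $(h_t,a_t)$, $\Pr(R_{t+1}=0\mid h_t,a_t)\le q$.

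This probability does not condition on $X_{t+1}$, and it is identified from patients with $I_t=1$.

**Procedure B.** Let $d^{(0)}$ be usual care. For $j=1,\dots,k$:

1. Divide cohort $j$ into $T$ groups of size at least $\lfloor n/T\rfloor$. Group $t$ receives usual care through stage $t$ and $d^{(j-1)}$ afterwards.
2. For $t=T,\dots,1$, use the patients in group $t$ with $I_t=1$ to regress $\tilde Y_t$ on $(H_t,A_t)$, where $\tilde Y_T=Y$ and
$$
\tilde Y_t=R_{t+1}\max_a\hat Q^{(j)}_{t+1}(H_{t+1},a)+(1-R_{t+1})Y,\qquad t<T. \tag{1}
$$
Any regression method may be used. Call the fit $\hat Q_t^{(j)}$, truncated to $[0,1]$.
3. Let $d^{(j)}_t(h)$ maximize $\hat Q^{(j)}_t(h,a)$ over $a$.

*Remark 1.* The response (1) is observed whenever $I_t=1$. The first cohort receives only usual care, so Procedure B with $k=1$ applies to an existing database.

*Remark 2.* Mixing fitted values with observed returns is familiar from state-dependent $\lambda$-returns (Sutton and Barto, 2018). The analysis combines the policy improvement argument of Howard (1960) with a splitting of the transition operator, an idea also used by Rakhsha et al. (2022). Here the recording indicator determines the splitting.

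## 3 Main results

### 3.1 Linear Q-functions

**Theorem 1.** *Suppose that Assumptions 1–4 hold.*

*(i) There is a constant $K$, depending only on $T$, $\epsilon$ and $p$, such that Procedure A satisfies*
$$
E\,\mathrm{Reg}(\hat d)\le K\{D(1+\log n)/n\}^{1/2}.
$$

*(ii) Fix the population. Suppose also that each $\phi_t$ is bounded, each $\Sigma_t=E_b(I_t\phi_t\phi_t^{\rm T})$ is nonsingular, and $\mathrm{var}(Y\mid H_T,A_T)\ge v_0>0$. Let $\hat S_t/n$ be the ordinary sandwich covariance estimator from the stage $t$ regression. Then, for every $t$ and every $c\ne0$,*
$$
n^{1/2}c^{\rm T}(\hat\theta_t-\theta_t)/(c^{\rm T}\hat S_tc)^{1/2}\xrightarrow{d}N(0,1).
$$

Part (ii) is pointwise in the population, but it allows ties between treatments and needs no correction for the estimation of later rules. Luedtke and van der Laan (2016) used sequential estimation for a similar purpose in inference on the optimal value.

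**Theorem 2.** *Let $T\ge2$ and $0<q<1$, and let $\nu\ge2$ be even. There is a finite family of populations with $\mathcal A=\{-1,1\}$, $X_t\in\{-1,1\}^\nu$ and binary $Y$ that has the following properties.*

*(i) Every member satisfies Assumptions 1, 2 and 5, has $\pi_t\ge(1-q)/(1+q)$, and satisfies Assumption 4 with $\phi_t=(1,a_tx_t^{\rm T})^{\rm T}$.*

*(ii) If $n\le 2^{\nu/2-T}/(6T^2\nu^{1/2})$, then every study with at most $T-1$ cohorts has, for some member of the family,*
$$
E\,\mathrm{Reg}(\hat d)\ge\frac16\Big(\frac q{12}\Big)^{T-1}\nu^{-(3T-2)/2}.
$$

Fix $T$ and $q$, and take $\nu=2\lceil2\log_2n\rceil$. On this family, $T$ cohorts give regret $O(n^{-1/2}\log n)$. With $T-1$ cohorts, the worst-case regret is at least of order $(\log n)^{-(3T-2)/2}$. The separation holds however small the fixed missingness rate is.

*Remark 3.* With complete records, one cohort attains the rate in Theorem 1; see the end of Appendix B. The other $T-1$ cohorts are therefore the cost of missingness.

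*Remark 4.* In the family of Theorem 2, $\pi_{t+1}$ depends on $X_{t+1}$ only through the pseudo-outcome. Assuming that monitoring is driven by the pseudo-outcome thus does not remove the difficulty. Further restrictions are needed, such as those in the model of Sun, Fu and Su (2023).

*Remark 5.* Theorem 2 concerns sample size rather than identification. Treatments are recorded, so a protocol could use them to signal unrecorded covariates. The lower bound covers all such protocols.

### 3.2 The regret after $k$ cohorts

Let $\mu_t$ be the subprobability law of $(H_t,A_t)$ on the event $I_t=1$ under usual care. Put
$$
C=(\epsilon p)^{-T},\qquad \mathsf B(N,k)=\Pr\{\mathrm{Bin}(N,q)\ge k\}.
$$
In Procedure B, let $M_t^{(j)}$ be the true regression function of $\tilde Y_t$ on $(H_t,A_t)$ given $I_t=1$, with $\hat Q^{(j)}_{t+1}$ and $d^{(j-1)}$ held fixed. The regression error in cohort $j$ is
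$$
\eta_j=\sum_{t=1}^T\int|\hat Q_t^{(j)}-M_t^{(j)}|\,d\mu_t .
$$
These regressions involve observed variables only. Their targets need not be linear, even under Assumption 4.

**Theorem 3.** *Under Assumptions 1–3 and 5, Procedure B satisfies*
$$
V(d^{(j)})\ge V(d^{(j-1)})-(T+1)C\eta_j\qquad(j=1,\dots,k)
$$
*and*
$$
\mathrm{Reg}(d^{(k)})\le\mathsf B(T-1,k)+(T+1)C\sum_{j=1}^k\eta_j .
$$

Informally, each cohort repairs one more missing record per patient. For $T=5$ and $q=0.1$, the binomial terms for $k=1,\dots,5$ are $0.3439$, $0.0523$, $0.0037$, $0.0001$ and $0$.

To assess optimality, we isolate the regret that remains when the sample size is an arbitrarily large multiple of the complexity of the model. Let $\mathcal M$ range over finite families of populations on common finite covariate spaces, with $T$ stages and $m$ treatments, that satisfy Assumptions 1, 2 and 5 and have $\pi_t\ge p$. Define
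$$
\rho_k=\lim_{\kappa\to\infty}\ \sup_{(\mathcal M,n):\ n\ge \kappa\log(2|\mathcal M|)}\ \inf_{k\text{-cohort studies}}\ \max_{\mathcal M}\ E\,\mathrm{Reg}(\hat d).
$$
The investigator knows $\mathcal M$. The limit exists by monotonicity and depends only on $(k,T,m,p,q)$.

**Theorem 4.** *Let $0<p<1$, $0<q\le1$ and $k\ge1$. Then*
$$
\Big(\frac{1-p}{1+p}\Big)^k\Big(1-\frac1m\Big)^{k+1}\mathsf B(T-1,k)\ \le\ \rho_k\ \le\ \mathsf B(T-1,k). \tag{2}
$$
*More generally, let $\ell$ and $s$ be positive integers, with $s$ odd and $T_0=T-1-(k+1)(\ell-1)\ge0$. Put $\tau_s=\Pr[\mathrm{Bin}\{s,p/(1+p)\}>s/2]$. Then*
$$
\rho_k\ge(1-2\tau_s)^k(1-m^{-\ell})^{k+1}\,\mathsf B(T_0,ks). \tag{3}
$$

**Corollary 1.** *Under the conditions of Theorem 4:*

*(i) $\rho_k=0$ if and only if $k\ge T$.*

*(ii) For fixed $T$, $q$ and $k$, $\rho_k\to\mathsf B(T-1,k)$ as $m\to\infty$ and $p\to0$.*

*(iii) Fix $m\ge2$, $k$ and $\lambda>0$, and let $q=\lambda/T$. Then $\rho_k\to\Pr\{\mathrm{Poisson}(\lambda)\ge k\}$ as $T\to\infty$ and $p\to0$.*

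*(iv) Fix $m$, $p$ and $q$. There is a $c>0$ such that $\rho_k\to1$ as $T\to\infty$ with $k\le cT/\log T$. If instead $k\ge q'T$ for a fixed $q'>q$, then $\rho_k\to0$.*

Part (iii) shows that the upper bound can be asymptotically exact with two treatments. Part (iv) shows that, over many stages, even mild nonignorability can cost almost the entire range of the outcome.

## 4 Discussion

Under future-independent missingness, a model for the missingness mechanism can be replaced by repeated revision of the treatment protocol. In the worst case, this requires one cohort per stage. With a single cohort, the minimax regret $\rho_1$ is of order $1-(1-q)^{T-1}$ for fixed $p<1$, and the fallback response (1) attains this order. Any method with a better worst-case order must use further assumptions.

The results have several limitations. The covariates must be available when treatment is chosen. If they are never measured, the target should be a regime based on observed information, as in Wendland et al. (2026). If complete recording can be enforced, one cohort is enough. Our constants grow at least exponentially in $T$, because the regressions condition on complete histories, and we have not examined finite-sample performance numerically. Finally, for fixed $m$, $p$ and $q$, Corollary 1(iv) determines the number of cohorts needed for a fixed positive regret only up to a factor of order $\log T$. Closing this gap remains open.

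## Appendix A: Two lemmas

Write $\Delta_t(h,a)=V_t(h)-Q_t(h,a)\ge0$. Part (ii) of the first lemma is the usual performance difference identity.

**Lemma 1.** *Suppose that Assumptions 1–3 hold.*

*(i) For every protocol $g$ and every $f\ge0$, $\;E_g\sum_af(H_t,a)\le C\int f\,d\mu_t$.*

*(ii) For every regime $d$,*
$$
(Q_t-Q_t^d)(h,a)=\sum_{u>t}E_d\{\Delta_u(H_u,A_u)\mid H_t=h,A_t=a\},\qquad
\mathrm{Reg}(d)=\sum_uE_d\,\Delta_u(H_u,A_u).
$$

*Proof.* Consider the measure on $(h_t,a_t)$ formed from the covariate kernels and counting measure on each treatment. With respect to it, $\mu_t$ has density $\prod_{u\le t}\pi_u(h_u)b_u(a_u\mid h_u,1)\ge1/C$. The law of $H_t$ under $g$, multiplied by counting measure on $a_t$, has density at most one. This proves (i).

For (ii), iterate the identities $Q_t-Q_t^d=P(V_{t+1}-V^d_{t+1})$ and $V_t-V_t^d=(\Delta_t+Q_t-Q_t^d)(\cdot,d_t)$. ∎

The second lemma describes when a study can learn only one unknown component per cohort. Let $\Theta=(\Theta_1,\dots,\Theta_{k+1})$ have independent, finite-valued components and index the population. Let $F^g_\Theta$ be the law of one record under protocol $g$. Total variation distance is denoted by TV.

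**Lemma 2.** *Suppose that, for every $j\le k$ and protocol $g$, there is a reference law $\tilde F_j^g$ that depends on $\Theta$ only through $\Theta_1,\dots,\Theta_j$ and satisfies*
$$
E\{\mathrm{TV}(F_\Theta^g,\tilde F_j^g)\mid\Theta_1,\dots,\Theta_{j-1}\}\le\delta .
$$
*Then, in every $k$-cohort study, the law of $(\Theta_{k+1},\hat d)$ is within total variation $kn\delta$ of a law under which $\Theta_{k+1}$ has its prior distribution and is independent of $\hat d$.*

*Proof.* Let $\mathcal L_j$ be the joint law of $\Theta$, the external randomization and all records, when cohorts $1,\dots,j$ follow their reference laws and later cohorts follow the true laws. The actual study has law $\mathcal L_0$.

The laws $\mathcal L_{j-1}$ and $\mathcal L_j$ agree before cohort $j$. Up to that point, the records depend on $\Theta$ only through $\Theta_1,\dots,\Theta_{j-1}$. Given these components, the protocols chosen for cohort $j$ are therefore independent of $\Theta_j,\dots,\Theta_{k+1}$.

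Condition on these protocols and sum the assumed bound over the $n$ patients. Later records are generated by the same kernel under both laws, so $\mathrm{TV}(\mathcal L_{j-1},\mathcal L_j)\le n\delta$. Under $\mathcal L_k$, the records and the external randomization are jointly independent of $\Theta_{k+1}$. ∎

## Appendix B: Proof of Theorem 1

We use the following case of Theorem 11.3 of Györfi et al. (2002). Take $n$ independent, identically distributed observations with responses in $[0,1]$ and regression function $f_0$. Let $\hat f$ be the least squares fit in a linear space $\mathcal F$ of dimension at most $D$, truncated to $[0,1]$. For a universal constant $c_0$,
$$
E\|\hat f-f_0\|^2\le\delta_n^2+8\inf_{f\in\mathcal F}\|f-f_0\|^2,\qquad \delta_n^2=c_0D(1+\log n)/n, \tag{4}
$$
where the norm is the $L_2$ norm for the law of the regressors.

*Part (i).* Let $\hat Q_t$ be $\phi_t^{\rm T}\hat\theta_t$ truncated to $[0,1]$. Truncation is monotone, so $\hat d_t$ also maximizes $\hat Q_t$. Hence
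$$
\Delta_t\{h,\hat d_t(h)\}\le2\max_a|\hat Q_t-Q_t|(h,a). \tag{5}
$$
Let $\|\cdot\|_t$ be the norm of $L_2(\mu_t)$, and define
$$
e_t^2=E\|\hat Q_t-Q_t\|_t^2,\qquad \beta_t^2=E\|Q_t^{\hat d}-Q_t\|_t^2 .
$$

Condition on the cohorts preceding cohort $T-t+1$. By Assumptions 1 and 2, in that cohort
$$
E(Y\mid H_t,A_t,I_t=1)=Q_t^{\hat d}(H_t,A_t),
$$
whatever the functions $\pi_u$ are. Apply (4) with response $I_tY$, regressors $(I_t,I_tH_t,I_tA_t)$ and functions $I_t\phi_t^{\rm T}\theta$. Since $Q_t$ belongs to the linear model, the triangle inequality gives $e_t\le\delta_n+4\beta_t$.

Lemma 1(ii), inequality (5), Jensen's inequality and Lemma 1(i) give
$$
\beta_t\le2C^{1/2}\sum_{u>t}e_u,\qquad E\,\mathrm{Reg}(\hat d)\le2C^{1/2}\sum_ue_u .
$$
Thus $\sum_{u\ge t}e_u\le\delta_n+9C^{1/2}\sum_{u>t}e_u$. It follows that $\sum_ue_u\le T(9C^{1/2})^{T-1}\delta_n$, which proves (i).

*Part (ii).* We use backward induction. Suppose that $\hat\theta_u-\theta_u=O_p(n^{-1/2})$ for all $u>t$, and put
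$$
\xi=2\max_{u>t}\sup_{h,a}|\phi_u(h,a)^{\rm T}(\hat\theta_u-\theta_u)|=O_p(n^{-1/2}),
$$
with $\xi=0$ if $t=T$. Then $\Delta_u\{h,\hat d_u(h)\}\le\xi$ for $u>t$. By Lemma 1,
$$
\int|Q_t-Q_t^{\hat d}|\,d\mu_t\le C\xi\sum_{u>t}\mu_u(0<\Delta_u\le\xi)=o_p(n^{-1/2}),
$$
because $\mu_u(0<\Delta_u\le x)\to0$ as $x\downarrow0$.

Given the earlier cohorts, the vectors $I_t\phi_t(Y-\phi_t^{\rm T}\theta_t)$ are therefore independent, identically distributed and uniformly bounded, with mean $o_p(n^{-1/2})$. Their covariance matrix $\Omega_n$ satisfies $\Omega_n\succeq v_0\Sigma_t$. The sample Gram matrix converges in probability to $\Sigma_t$, so $\hat\theta_t-\theta_t=O_p(n^{-1/2})$. This continues the induction.

The Berry–Esseen inequality, applied conditionally, gives the standard normal limit after standardization by $(c^{\rm T}\Sigma_t^{-1}\Omega_n\Sigma_t^{-1}c)^{1/2}$. Finally, boundedness, Chebyshev's inequality and the consistency of $\hat\theta_t$ give $\hat S_t-\Sigma_t^{-1}\Omega_n\Sigma_t^{-1}=o_p(1)$. ∎

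To justify Remark 3, split one completely recorded cohort into $T$ groups, and use group $t$ for stage $t$ of ordinary Q-learning. The regression target is $P\max_a\hat Q_{t+1}$. Its distance from $Q_t$ in $\|\cdot\|_t$ is at most $C^{1/2}\|\hat Q_{t+1}-Q_{t+1}\|_{t+1}$, so the recursion in part (i) applies with $\lfloor n/T\rfloor$ in place of $n$.

## Appendix C: Proof of Theorem 2

**Step 1: The populations.** For $\sigma,x\in\{-1,1\}^\nu$, put
$$
\psi_\sigma(x)=\cos(\pi\sigma^{\rm T}x/4)-2^{-\nu/2}.
$$
This function has mean zero for uniform $x$, and $|\psi_\sigma|\le2$. The family is indexed by $\sigma_1,\dots,\sigma_T\in\{-1,1\}^\nu$. Write $L_t=A_t\sigma_t^{\rm T}X_t/\nu\in[-1,1]$.

Let $X_1$ be uniform and always recorded. For $t\ge2$, let
$$
\begin{aligned}
\Pr(X_t=x,R_t=1\mid\text{past})&=2^{-\nu}(1-q),\\
\Pr(X_t=x,R_t=0\mid\text{past})&=2^{-\nu}q\{1-\tfrac12L_{t-1}\psi_{\sigma_t}(x)\}.
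\end{aligned}\tag{6}
$$
Finally, let $\Pr(Y=1\mid\text{past})=(1+L_T)/2$.

The factor in braces lies in $[0,2]$ and averages to one over $x$. Thus the conditional missingness rate is $q$, and $\pi_t\ge(1-q)/(1+q)$.

**Step 2: The Q-functions.** Let $S$ be a sum of $\nu$ independent uniform signs, and set
$$
\zeta=-\nu^{-1}\mathrm{cov}\{|S|,\cos(\pi S/4)\}.
$$
Since $\nu$ is even, $\Pr(S=0)\ge(2\nu)^{-1/2}$ and $E|S|=\nu\Pr(S=0)$. Every integer $j$ satisfies Fejér's identity
$$
|j|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos jz}{1-\cos z}\,dz .
$$
With $\omega=\pi/4$, this gives
$$
\nu\zeta=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\frac12\{\cos^\nu(z+\omega)+\cos^\nu(z-\omega)\}-(\cos z\cos\omega)^\nu}{1-\cos z}\,dz .
$$
The numerator is nonnegative by convexity of $y\mapsto y^\nu$, and the denominator is at most two. The average of $\cos^\nu$ over a period is $\Pr(S=0)$. Hence
$$
\nu\zeta\ge\tfrac12\Pr(S=0)(1-2^{-\nu/2}),\qquad\text{so that}\qquad \zeta\ge\nu^{-3/2}/6 .
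$$

We have $Q_T=\frac12+\frac12L_T$. Suppose that $Q_{t+1}=\alpha_{t+1}+c_{t+1}L_{t+1}$ with $c_{t+1}>0$. Then $V_{t+1}=\alpha_{t+1}+c_{t+1}|\sigma_{t+1}^{\rm T}X_{t+1}|/\nu$. Averaging with (6) gives $Q_t=\alpha_t+c_tL_t$, where $\alpha_t$ is a constant and $c_t=c_{t+1}q\zeta/2$. This proves part (i) and, since the cosine is even, Remark 4. Moreover,
$$
c_1\ge\tfrac12(q/12)^{T-1}\nu^{-3(T-1)/2}. \tag{7}
$$

**Step 3: Removing one factor from (6).** Give $\sigma_1,\dots,\sigma_T$ independent uniform priors. For uniform $X$, the $2^\nu$ functions $\exp(\mathrm i\pi\sigma^{\rm T}X/4)$ are orthonormal. Indeed, a coordinate in which $\sigma$ and $\sigma'$ differ contributes the factor $\cos(\pi/2)=0$ to their inner product. By the Bessel and Cauchy–Schwarz inequalities, every fixed $f$ with $|f|\le1$ satisfies
$$
E_\sigma\,|E_X\{f(X)\psi_\sigma(X)\}|\le2\cdot2^{-\nu/2}. \tag{8}
$$

Fix a protocol $g$. Let $F^{(u)}$ be the law of a record when the factor in braces in (6) is replaced by one at stages $2,\dots,u$. Then $F^{(1)}$ is the true law, and $F^{(u)}$ depends only on $\sigma_u,\dots,\sigma_T$. We claim that, for $u\ge2$ and any values of the other $\sigma_t$,
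$$
E_{\sigma_u}\mathrm{TV}(F^{(u-1)},F^{(u)})\le2^{T-\nu/2}. \tag{9}
$$

The two experiments agree on the event $R_u=1$. On $R_u=0$, reveal every variable except $X_u$, which can only increase the distance. Let $w$ denote the revealed values. The difference between the two probabilities of $w$ is
$$
-\tfrac12L_{u-1}J(w)\,E_X\big[G_w(X)\psi_{\sigma_u}(X)\{1+\gamma_wa_u\sigma_u^{\rm T}X/\nu\}\big]. \tag{10}
$$
The terms are as follows.

- $G_w(x)\in[0,1]$ is the product of the treatment probabilities when $X_u=x$.
- The factor in braces is the only dependence of a later kernel on $X_u$. We have $\gamma_w=-\frac12(1-r_{u+1})\psi_{\sigma_{u+1}}(x_{u+1})$ for $u<T$ and $\gamma_w=2y-1$ for $u=T$. In both cases $|\gamma_w|\le1$.
- $J(w)$ is the product of the remaining kernels, with $L_u$ set to zero and the stage $u$ factor set to $q$. It sums to $q$ for each fixed treatment sequence, so $\sum_wJ(w)\le2^T$.

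None of $L_{u-1}$, $J$, $G_w$ and $\gamma_w$ depends on $\sigma_u$. Expand $\sigma_u^{\rm T}X$ into its $\nu$ terms, and apply (8) to $G_w(x)$ and to each $x_iG_w(x)$. The absolute value of the expectation in (10) then has $\sigma_u$-average at most $4\cdot2^{-\nu/2}$. Summing over $w$ and dividing by two proves (9).

**Step 4: Conclusion.** We may assume that the study has exactly $T-1$ cohorts, since additional cohorts can be ignored. Apply Lemma 2 with $k=T-1$, $\Theta_j=\sigma_{T-j+1}$ and $\tilde F_j^g=F^{(T-j+1)}$. Summing (9) over $u=2,\dots,T-j+1$ shows that we may take $\delta=T2^{T-\nu/2}$.

By Lemma 1(ii), the regret is at least the first-stage loss
$$
c_1\nu^{-1}E_X\{|\sigma_1^{\rm T}X|-\hat d_1(X)\sigma_1^{\rm T}X\}\in[0,2c_1].
$$
If $\sigma_1$ is uniform and independent of $\hat d$, this loss has mean $c_1E|S|/\nu\ge c_1(2\nu)^{-1/2}$. The prior average of the expected regret is therefore at least
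$$
c_1\{(2\nu)^{-1/2}-2nT^22^{T-\nu/2}\}\ge c_1/(3\nu^{1/2}),
$$
by the bound on $n$. Together with (7), this proves part (ii). ∎

## Appendix D: Proof of Theorem 3

Split $P=P^1+P^0$, where $P^1f=P(\pi_{t+1}f)$ and $P^0f=P\{(1-\pi_{t+1})f\}$. Assumption 5 states that $P^01\le q$.

Fix $j$ and drop its superscript when there is no ambiguity. Write $g=d^{(j-1)}$, $d=d^{(j)}$ and $\hat V_t=\max_a\hat Q_t(\cdot,a)$. Define $Q_t^g$ as for a regime, and put
$$
W_t^r(h)=\sum_ag_t(a\mid h,r)Q_t^g(h,a),\qquad r=0,1 .
$$
For $j\ge2$, both $W_t^0$ and $W_t^1$ equal $V_t^{g}$. Assumptions 1 and 2 give $M_T=Q_T$ and, for $t<T$,
$$
Q_t^g=P^1W^1_{t+1}+P^0W^0_{t+1},\qquad M_t=P^1\hat V_{t+1}+P^0W^0_{t+1}. \tag{11}
$$

Define accumulated errors by
$$
\mathcal E_T=|\hat Q_T-M_T|,\qquad \bar{\mathcal E}_t=\max_a\mathcal E_t(\cdot,a),\qquad \mathcal E_t=|\hat Q_t-M_t|+P\bar{\mathcal E}_{t+1}.
$$
Then $E\,\bar{\mathcal E}_1(H_1)$ is the expected sum of the stagewise errors under the regime that maximizes $\mathcal E_t$ at each stage. Here and below the fits are held fixed. Lemma 1(i) gives
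$$
E\,\bar{\mathcal E}_1(H_1)\le C\eta_j. \tag{12}
$$

**Step 1: $\hat Q_t\ge Q_t^g-\mathcal E_t$.** This holds at $t=T$. Whenever it holds at stage $t$, it implies
$$
\hat V_t\ge W_t^r-\bar{\mathcal E}_t\qquad(r=0,1). \tag{13}
$$
By (11), inequality (13) at stage $t+1$ gives $M_t\ge Q_t^g-P\bar{\mathcal E}_{t+1}$. The claim at stage $t$ follows.

**Step 2: $Q_t^d\ge\hat Q_t-(T-t+1)\mathcal E_t$.** This also holds at $t=T$. If it holds at $t+1$, then (11) and (13) give
$$
Q_t^d=PV^d_{t+1}\ge P\hat V_{t+1}-(T-t)P\bar{\mathcal E}_{t+1}\ge M_t-(T-t+1)P\bar{\mathcal E}_{t+1}.
$$
This proves the claim at stage $t$. In particular,
$$
V_t^d\ge\hat V_t-T\bar{\mathcal E}_t. \tag{14}
$$
Combining (13) and (14) at $t=1$ with (12) proves the first assertion of the theorem.

**Step 3: The binomial recursion.** We show by induction on $j$, and for each $j$ by backward induction on $t$, that
$$
Q_t-\hat Q_t^{(j)}\le\mathsf B(T-t,j)+\mathcal E_t^{(j)}+(T+1)\sum_{i<j}\mathcal E_t^{(i)}. \tag{15}
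$$
By (14), inequality (15) implies
$$
V_t-V_t^{d^{(j)}}\le\mathsf B(T-t,j)+(T+1)\sum_{i\le j}\bar{\mathcal E}_t^{(i)}. \tag{16}
$$

At $t=T$, (15) holds because $M_T=Q_T$. For $t<T$, (11) gives
$$
Q_t-M_t=P^1(V_{t+1}-\hat V_{t+1})+P^0(V_{t+1}-W^0_{t+1}).
$$
Bound the first difference by (15) at $(t+1,j)$. Bound the second by (16) at $(t+1,j-1)$ if $j\ge2$, and by $1=\mathsf B(T-t-1,0)$ if $j=1$.

Since $P^01\le q$ and $\mathsf B(N,j)$ is nonincreasing in $j$, the binomial terms contribute at most
$$
(1-q)\mathsf B(T-t-1,j)+q\,\mathsf B(T-t-1,j-1)=\mathsf B(T-t,j).
$$
The error terms contribute at most $P\bar{\mathcal E}^{(j)}_{t+1}+(T+1)\sum_{i<j}P\bar{\mathcal E}^{(i)}_{t+1}$. Adding $|\hat Q_t-M_t|$ proves (15). The regret bound now follows from (16) at $(1,k)$ and (12). ∎

## Appendix E: Proof of Theorem 4

### E.1 The upper bound

Run Procedure B with uniform randomization as usual care, so that $\epsilon=1/m$. Condition on the earlier cohorts and on groups $t+1,\dots,T$ of cohort $j$. Each member of $\mathcal M$ then determines a candidate for $M_t^{(j)}$ with values in $[0,1]$, and one candidate is correct.

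Choose among the candidates by least squares in group $t$. The loss $I_t(\tilde Y_t-f)^2$ lies in $[0,1]$, and its excess risk is $\int(f-M_t^{(j)})^2d\mu_t$. Hoeffding's maximal inequality bounds the expected excess risk of the minimizer by $\{2\log(2|\mathcal M|)/\lfloor n/T\rfloor\}^{1/2}$. Hence
$$
E\eta_j\le T\{2\log(2|\mathcal M|)/\lfloor n/T\rfloor\}^{1/4}.
$$
This tends to zero as $\kappa\to\infty$, uniformly over the pairs $(\mathcal M,n)$ in the definition of $\rho_k$. Theorem 3 gives $\rho_k\le\mathsf B(T-1,k)$.

### E.2 The lower bound

The lower bound in (2) is (3) with $s=\ell=1$, so it suffices to prove (3).

**Step 1: The populations.** Identify $\mathcal A$ with $\mathbb Z_m$. Let $\mathbb G=\mathbb Z_2\times\mathbb Z_m^\ell$ and $\tau=p/(1+p)$, and let $\nu$ be a large integer.

The component $\Theta_{k+1}$ is uniform on $\mathbb Z_m^\ell$. For $j\le k$, the component $\Theta_j$ consists of $s$ maps $f_{j1},\dots,f_{js}$ from $\{0,1\}^\nu$ to $\mathbb G$. Each has the form $f(u)=\xi_0+\sum_{i=1}^\nu u_i\xi_i$, with its own independent uniform coefficients in $\mathbb G$. For $u\ne u'$, the values $f(u)$ and $f(u')$ are independent and uniform.

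A patient passes through blocks $k+1,k,\dots,1$ in this order, and block $j$ produces a bit $Z_j$. Except at the *draws* described below, the covariate is a blank symbol and is always recorded. Block $k+1$ occupies stages $1,\dots,\ell$ and produces
$$
Z_{k+1}=\mathbb I\{(A_1,\dots,A_\ell)=\Theta_{k+1}\}.
$$

Block $j\le k$ begins at the stage after block $j+1$ ends. At each of its stages a draw occurs independently with probability $q$, until $s$ draws have occurred. If the last draw is at stage $t$, the block ends at stage $t+\ell-1$. We call $(A_t,\dots,A_{t+\ell-1})$ its *attempt*.

Draw $i$ of block $j$ has a label $\Lambda\in\mathbb G$, whose two components we call its *vote* and its *share*.

- With probability $2\tau$, the draw is recorded and $\Lambda$ is uniform.
- With probability $1-2\tau$, the draw is unrecorded, its vote is $Z_{j+1}$, and its share is uniform.

In both cases the covariate is $X=(U,\Lambda-f_{ji}(U))$, where $U$ is an independent uniform element of $\{0,1\}^\nu$.

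The *key* of block $j$ is the sum of its $s$ shares. The block produces
$$
Z_j=\begin{cases}\mathbb I(\text{attempt}=\text{key})&\text{if the majority vote is }1,\\ \mathbb I(\text{key}=0)&\text{if the majority vote is }0.\end{cases}
$$
Set $Y=Z_1$ if block 1 ends by stage $T$, and $Y=0$ otherwise.

Given $\Theta$, all labels and bits are functions of the history, so Assumptions 1 and 2 hold. A vote differs from $Z_{j+1}$ with probability $\tau$, and the draw is then certain to be recorded. Otherwise it is recorded with probability $\tau/(1-\tau)=p$. Thus $\pi_t\ge p$. Only draws can be missing, so Assumption 5 holds. For fixed $(k,s,\ell,m)$, the resulting family has $\log|\mathcal M|=O(\nu)$.

**Step 2: The cost of missing the first key.** The schedule of draws is unaffected by treatment. Block 1 ends in time exactly when the $ks$ draws need at most $T_0$ trials. This has probability $\mathsf B(T_0,ks)$.

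Condition on such a schedule, fix a regime, and let $z_j=\Pr(Z_j=1)$. The majority vote in block $j$ differs from $Z_{j+1}$ with probability $\tau_s$. The key is uniform and independent of the votes. Therefore
$$
z_j\le m^{-\ell}+(1-m^{-\ell})\{\tau_s+(1-2\tau_s)z_{j+1}\}.
$$
Equality holds for the regime that begins with $\Theta_{k+1}$ and then always attempts the key. That regime has $z_{k+1}=1$. Hence any regime whose first $\ell$ treatments differ from $\Theta_{k+1}$ has regret at least
$$
\Gamma=(1-2\tau_s)^k(1-m^{-\ell})^k\,\mathsf B(T_0,ks). \tag{17}
$$

**Step 3: The reference laws.** To *decouple* a draw, we alter it only when it is unrecorded. Its label is generated and used as before, but its covariate is replaced by an independent uniform element of $\{0,1\}^\nu\times\mathbb G$. Let $\tilde F_j^g$ be the law of a record when all draws in blocks $j,\dots,k$ are decoupled.

We check that this law depends only on $\Theta_1,\dots,\Theta_j$. In blocks $j,\dots,k$, the covariate at each draw is uniform and independent of the past and of its recording indicator. So the process of covariates, indicators and treatments through the end of block $j$ has a law free of $\Theta$. If block $j$ does not end by stage $T$, then $Y=0$ and nothing more is needed. Otherwise, condition on this process.

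- If all draws in block $j$ were recorded, $Z_j$ is determined by the process and $\Theta_j$.
- If some draw was unrecorded, its share is uniform and independent of the process, the votes and the other shares. Then $Z_j$ is Bernoulli$(m^{-\ell})$, whichever way the majority falls.

The rest of the trajectory depends only on this process, on $Z_j$ and on $\Theta_1,\dots,\Theta_{j-1}$. This proves the assertion.

**Step 4: The effect of decoupling.** We decouple the draws one at a time, using the second moment argument behind the leftover hash lemma (Impagliazzo, Levin and Luby, 1989). Consider two experiments that differ only in whether one draw is decoupled. Let $f$ be the map for that draw, and fix all other parts of $\Theta$.

The experiments agree unless the draw occurs and is unrecorded. On that event, condition on the past and on the label $\lambda$. The law of these variables does not involve $f$. The covariate $X$ is $(U,\lambda-f(U))$ in one experiment and uniform in the other.

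Let $w$ list all subsequent variables. In either experiment, its conditional probability is $J(w)E\,G_w(X)$. Here $G_w\in[0,1]$ is the product of the treatment probabilities, and $J(w)$ is the product of the other kernels. Those kernels depend on the draw only through $\lambda$, so $J$ involves neither $X$ nor $f$. It sums to one for each treatment sequence, and thus $\sum_wJ(w)\le m^T$.

As a function of the random map $f$, the average $2^{-\nu}\sum_uG_w\{u,\lambda-f(u)\}$ has mean equal to the uniform average of $G_w$. By pairwise independence, its variance is at most $2^{-\nu}$. Since $X$ itself is absent from the record, the expected total variation between the two laws of the record is at most $m^T2^{-\nu/2}$.

At most $ks$ draws are decoupled, and their maps belong to $\Theta_j,\dots,\Theta_k$. Lemma 2 therefore applies with $\delta=ks\,m^T2^{-\nu/2}$.

**Step 5: Conclusion.** The first $\ell$ covariates are blank, so $\hat d$ determines a single vector of first $\ell$ treatments. By Lemma 2, this vector equals $\Theta_{k+1}$ with probability at most $m^{-\ell}+kn\delta$. By (17), every $k$-cohort study has prior average expected regret at least
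$$
\Gamma\,(1-m^{-\ell}-kn\delta).
$$
For fixed $\kappa$, take $n=\lceil\kappa\log(2|\mathcal M|)\rceil=O(\nu)$ and let $\nu\to\infty$. Then $kn\delta\to0$. Since $\kappa$ is arbitrary, (3) follows. ∎

## Appendix F: Proof of Corollary 1

Parts (i) and (ii) follow from (2).

For (iii), apply (3) with $s=1$ and $\ell=\lceil T^{1/2}\rceil$. The first two factors tend to one, and $T_0/T\to1$. Both $\mathsf B(T_0,k)$ and $\mathsf B(T-1,k)$ converge to the Poisson tail.

For (iv), Hoeffding's inequality gives $\tau_s\le\exp[-s(1-p)^2/\{2(1+p)^2\}]$. We can therefore choose $\ell$ and an odd $s$, both of order $\log T$, such that $m^{-\ell}\le T^{-2}$ and $\tau_s\le T^{-2}$. If $c$ is small enough and $k\le cT/\log T$, then $T_0\ge T/2$ and $ks\le qT/4$ for large $T$. All three factors in (3) then tend to one. The last assertion follows from the upper bound in (2) and the law of large numbers. ∎
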